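# On the size of semidefinite search trees for random 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anjos compared three linearly sized semidefinite programming (SDP) relaxations $R_1,R_2,R_3$ of 3-SAT by running them inside an enumerative algorithm on random instances. We carry out this comparison asymptotically, for the best possible branching rule. For a random formula with $n$ variables and clause density $\Delta$ between a large constant and $n/\log^2 n$, the smallest search tree pruned by $R_1$ or $R_2$ has, with high probability, $\exp(\Theta(n/(\Delta\log\Delta)))$ leaves. The same estimate holds without any relaxation, and it closes the gap between the known bounds for tree-like resolution. It also holds for $R_3$ if, in addition, $\Delta=o(\sqrt n)$. Once $\Delta$ exceeds a large multiple of $\sqrt n$, however, $R_3$ is infeasible without branching. For $R_2$ this happens only at density $n/\log n$, up to a factor that grows more slowly than every iterated logarithm.

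**Key words:** Satisfiability problem, Semidefinite programming, Random formulas, Enumerative algorithms, Proof complexity

## 1. Introduction

A standard way to prove that a propositional formula is unsatisfiable is to fix its variables one at a time and abandon each branch as soon as some test shows that it contains no solution. The simplest test looks for a falsified clause. The resulting search trees are equivalent to tree-like resolution proofs.

Semidefinite programming (SDP) provides stronger tests. De Klerk, van Maaren and Warners [7] introduced the Gap relaxation $R_1$, whose matrix has a row for each variable. Anjos [2] introduced a relaxation $R_3$ with a row for each subset of the variables of a clause. In [1] he proposed the intermediate relaxation $R_2$, which discards the nonempty subsets of even size. In his experiments on random 3-SAT, $R_2$ needed far fewer nodes than $R_1$ and far less time per node than $R_3$, and it gave the fastest algorithm of the three.

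We ask how much branching each relaxation saves on large random instances when the branching variables are chosen as well as possible. Let the formula have $n$ variables and, on average, $\Delta n$ clauses. Let $T_k$ be the least number of leaves in a search tree pruned by $R_k$, and let $T_0$ be the corresponding number without SDP. We prove that the following hold with high probability, where $\Delta_0$, $c$ and $C$ are absolute constants.

- For $\Delta_0\le\Delta\le n/\log^2n$, each of $T_0$, $T_1$ and $T_2$ is $\exp(\Theta(n/(\Delta\log\Delta)))$.
- The same is true of $T_3$ for $\Delta_0\le\Delta=o(\sqrt n)$, whereas $T_3=1$ for $\Delta\ge C\sqrt n$.
- The relaxation $R_2$ is feasible for $\Delta\le cn/\log n$. It is infeasible for $\Delta\ge n\log^{(j)}n/\log n$, where $\log^{(j)}$ is any fixed iterate of the logarithm.

In these ranges, then, $R_2$ reduces the optimal tree at most polynomially, while $R_3$ reduces it at certain densities from $\exp(n^{1/2-o(1)})$ leaves to one.

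The closest earlier results concern $T_0$. Beame, Karp, Pitassi and Saks [4] proved the upper bound $n^{O(1)}\exp(O(n/\Delta))$. Ben-Sasson and Galesi [5] proved the lower bound $\exp(\Omega(n/\Delta^{1+\epsilon}))$ for each fixed $\epsilon>0$. These are the best published bounds that we know. We improve both, and our lower bound allows an SDP to be solved at every node.

Lower bounds for SDP on random 3-SAT are usually obtained by treating every clause as a parity equation [9, 12, 20]. This shows that sum-of-squares refutations need degree $\Omega(n/(\Delta^2\log\Delta))$ [16], which is tight up to logarithmic factors [19]. Such bounds are smaller than our exponent by a factor of about $\Delta$, and they are vacuous for $\Delta\ge\sqrt n$. Lower bounds for general SDP formulations, such as [15], concern feasible sets that do not depend on the instance. Our construction treats most clauses as parity equations and satisfies the others by identifying literals. It works for $R_2$ at densities far above $\sqrt n$, where polynomial-time refutation by other means is known [10].

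Section 2 defines the relaxations and the random model. Section 3 constructs the feasible matrices that we need, and Section 4 estimates the size of the search trees. Section 5 studies when the relaxations become infeasible without branching. Section 6 compares them, and Section 7 lists some open questions.

## 2. Formulation and the three SDP relaxations

We represent TRUE by $1$ and FALSE by $-1$, and write $V(C)$ for the set of variables of a clause $C$. It is convenient to regard the matrix variable as the Gram matrix of unit vectors $v_I$, indexed by sets $I$ of variables. Each relaxation has a vector $v_\emptyset$ and a vector $v_x=v_{\{x\}}$ for every variable $x$.

If the literals of $C$ are $s_1x_1,s_2x_2,\ldots$, with $s_a=\pm1$, put $u_a=s_av_{x_a}$. In all three relaxations, a clause of length one imposes $\langle u_1,v_\emptyset\rangle=1$, and a clause of length two imposes

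$$\langle u_1+u_2,v_\emptyset\rangle-\langle u_1,u_2\rangle=1. \tag{1}$$

For a clause of length three, put $s_C=s_1s_2s_3$ and

$$\gamma_C=\langle u_1+u_2+u_3,v_\emptyset\rangle-\langle u_1,u_2\rangle-\langle u_1,u_3\rangle-\langle u_2,u_3\rangle .$$

The relaxations of [1] are then as follows.

- $R_1$ imposes $\gamma_C\ge0$ for every clause of length three.
- $R_2$ has a vector $v_{V(C)}$ for every clause of length three. It imposes
$$\gamma_C+s_C\langle v_{V(C)},v_\emptyset\rangle=1 \tag{2}$$
and, for every ordering $x,y,z$ of $V(C)$,
$$\langle v_x,v_y\rangle=\langle v_z,v_{V(C)}\rangle. \tag{3}$$
- $R_3$ has a vector $v_I$ for every subset $I$ of every $V(C)$. It imposes (2), and also $\langle v_I,v_J\rangle=\langle v_\emptyset,v_{I\triangle J}\rangle$ whenever $I,J\subseteq V(C)$ for some $C$.

Each constraint other than the unit lengths belongs to a single clause. Feasibility of $R_3$ implies that of $R_2$, which implies that of $R_1$.

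For a partial assignment $\rho$, the formula $\Phi|\rho$ is obtained from $\Phi$ by deleting satisfied clauses and false literals. A *search tree* is a binary tree in which each internal node branches on a variable, so that each node corresponds to a partial assignment $\rho$. We define $T_0(\Phi)$ as the least number of leaves of a search tree in which $\Phi|\rho$ contains an empty clause at every leaf. For $k=1,2,3$, we define $T_k(\Phi)$ in the same way, but also allow leaves at which $R_k$ is infeasible for $\Phi|\rho$. These numbers are infinite if $\Phi$ is satisfiable. They cannot increase when clauses are added, and

$$T_3\le T_2\le T_1\le T_0 .$$

The random formula $\Phi(n,\Delta)$ contains each of the $8\binom n3$ clauses of length three independently with probability

$$p=\frac{\Delta n}{8\binom n3},\qquad\text{so that}\qquad \frac{3\Delta}{4n^2}\le p\le\frac{\Delta}{n^2}\quad(n\ge12).$$

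The density $\Delta$ may depend on $n$, and $n$ is always assumed to be large. We write w.h.p. for "with probability tending to one as $n\to\infty$". Logarithms are natural unless a base is shown.

## 3. Construction of feasible matrices

A *substitution* $\varphi$ maps each variable to a constant $\pm1$ or to a literal $\pm y_i$ on new variables $y_1,y_2,\ldots$. A clause is *settled* by $\varphi$ if its image contains a true constant or two complementary literals. It is *generic* if it has three variables and these are mapped to literals on three different new variables.

We call $\varphi$ *admissible* for a formula if every clause is settled or generic, and no two generic clauses have the same set of variables.

**Lemma 1.** *Let $\varphi$ be admissible for $\Phi$, and let $\rho$ be a partial assignment such that $\varphi(x)=\rho(x)$ wherever $\rho$ is defined. Then $\Phi|\rho$ has no empty clause and its relaxation $R_2$ is feasible. If no generic clause shares two variables with another clause of $\Phi$, then its relaxation $R_3$ is also feasible.*

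*Proof.* On passing to $\Phi|\rho$, a settled clause disappears or remains settled, and a generic clause is unchanged. We may therefore assume that $\rho$ is empty.

Take orthonormal vectors $e_J$ indexed by the sets of new variables. Using $y_i^2=1$, the product $\prod_{x\in I}\varphi(x)$ reduces to $\pm\prod_{y\in J}y$ for some $J$. Put $\hat v_I=\pm e_J$ with the same sign. The Gram matrix of these vectors is the average, over all values of the new variables, of the rank-one matrices of the resulting truth assignments. It therefore satisfies all the constraints belonging to settled clauses.

For every generic clause $C$ and every index $I\subseteq V(C)$ of the relaxation with $|I|\ge2$, define

$$v_I=s_C\,\hat v_{V(C)\setminus I}.$$

Put $v_I=\hat v_I$ for all other indices. By hypothesis, a modified index belongs to only one clause. Hence the definition is consistent, and the constraints of the settled clauses still hold.

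If $C$ is generic, then $v_\emptyset$ and the vectors of its three variables are orthonormal. For indices $I,J\subseteq V(C)$, it follows that $\langle v_I,v_J\rangle$ equals $1$ if $I=J$, equals $s_C$ if $I\triangle J=V(C)$, and equals $0$ otherwise. This depends only on $I\triangle J$, as required. Moreover $\gamma_C=0$, so (2) holds. □

**Example 1.** Consider

$$(x_1\vee x_2\vee x_3)\wedge(x_1\vee\bar x_4\vee x_5)\wedge(x_2\vee x_4\vee\bar x_6),$$

and let $\varphi$ map $(x_1,\ldots,x_6)$ to $(-1,y_1,-y_1,y_2,y_2,y_3)$. The first two clauses are settled and the third is generic. The construction assigns the vectors $e_\emptyset$, $-e_\emptyset$, $-e_\emptyset$ to the three triples. The last of these replaces $e_{\{y_1,y_2,y_3\}}$, which would violate (2).

## 4. The size of the search trees

### 4.1. Sparse formulas need large trees

For a formula with clauses of length two or three and a set $U$ of variables, let $e(U)$ be the number of clauses $C$ with $V(C)\subseteq U$. Put

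$$\delta(U)=|U|-e(U).$$

This function is submodular, that is, $\delta(U\cup U')+\delta(U\cap U')\le\delta(U)+\delta(U')$. For integers $M\ge2$ and $t\ge1$, we call the formula *$(M,t)$-sparse* if

$$\delta(U)>0\ \text{ for }1\le|U|\le M,\qquad \delta(U)>t\ \text{ for }M<|U|\le3M. \tag{4}$$

Let $\Phi$ have all its clauses of length three. A *shortening* of $\Phi$ is obtained by deleting one literal from each clause that shares at least two variables with another clause.

The next proof is an adversary argument of the kind used in [5, 18]. Its closed sets are modelled on those of Hrushovski [14], and its matching step is the argument behind a theorem of Lovász on hypergraphs [17].

**Lemma 2.** *If $\Phi$ is $(M,t)$-sparse, then $T_2(\Phi)\ge2^t$. If some shortening of $\Phi$ is $(M,t)$-sparse, then $T_3(\Phi)\ge2^t$.*

*Proof.* Let $\Psi$ be the sparse formula in question, and compute $\delta$ in $\Psi$. Call $U$ *closed* if $|U|\le M$ and $\delta(U')>\delta(U)$ for all $U'\supsetneq U$ with $|U'|\le3M$. A *state* consists of a closed set $U$ and an assignment $\alpha$ to $U$ that satisfies all the clauses of $\Psi$ inside $U$. By (4), the empty assignment is a state.

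Fix a state $(U,\alpha)$ with $\delta(U)<t$. We first extend $\alpha$ to an admissible substitution.

Call a nonempty set $A$ disjoint from $U$ *tight* if $|U\cup A|\le3M$ and $\delta(U\cup A)\le\delta(U)+1$. Since $U$ is closed, the last inequality is then an equality, and (4) gives $|U\cup A|\le M$. Every singleton outside $U$ is tight. If $A$ and $B$ are tight and intersect, then $|U\cup A\cup B|\le2M$ and

$$\delta(U\cup A\cup B)\le2(\delta(U)+1)-\delta(U\cup(A\cap B))\le\delta(U)+1 .$$

Thus $A\cup B$ is tight. The maximal tight sets, which we call *blocks*, therefore partition the variables outside $U$.

No clause meets exactly two blocks $A$ and $B$. Indeed, such a clause would give $\delta(U\cup A\cup B)\le\delta(U)+2-1$, making $A\cup B$ tight. Also, if two clauses have the same three variables, all outside $U$, then these variables form a tight set and lie in one block. Hence every clause is of one of three kinds:

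- it lies inside $U$;
- it lies inside $U\cup A$, but not inside $U$, for a single block $A$;
- it meets three blocks, and no other clause has the same variables.

A block $A$ has exactly $|A|-1$ clauses of the second kind. Since $U$ is closed, any $q\ge1$ of them together contain at least $q+1$ variables of $A$. Fix $x\in A$. By Hall's theorem, these clauses can be matched bijectively to $A\setminus\{x\}$, each to a variable that it contains.

Take a new variable $y_A$, set $\varphi(x)=y_A$, and start with $Z=\{x\}$. While $Z\ne A$, the clauses matched to $A\setminus Z$ contain more than $|A\setminus Z|$ variables of $A$. So one of them, matched to $z$ say, contains a variable $z'\in Z$. Choose $\varphi(z)=\pm y_A$ so that the literals on $z$ and $z'$ in this clause become complementary, and add $z$ to $Z$. When $Z=A$, all $|A|-1$ clauses are settled.

Do this for every block, and put $\varphi=\alpha$ on $U$. The clauses of the first two kinds are settled and those of the third are generic, so $\varphi$ is admissible for $\Psi$. If $\Psi$ is a shortening of $\Phi$, then all the shortened clauses are settled. In that case $\varphi$ is admissible for $\Phi$ and satisfies the additional hypothesis of Lemma 1.

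Observe also that $U\cup A$ is closed for every block $A$, by the maximality of $A$. The two values of $y_A$ therefore extend $(U,\alpha)$ to two states on $U\cup A$, and these disagree on every variable of $A$.

Now take a search tree for $\Phi$ as in the definition of $T_2$ or $T_3$, respectively. We claim that if the assignment at a node is contained in a state $(U,\alpha)$ with $\delta(U)\le t$, then its subtree has at least $2^{t-\delta(U)}$ leaves. We use induction on the size of the subtree. The claim is trivial if $\delta(U)=t$. Otherwise Lemma 1 shows that the node is not a leaf, so it branches on some variable $x$.

If $x\in U$, apply the induction hypothesis to the child that agrees with $\alpha$. If $x$ lies in a block $A$, then the assignment at each child is contained in a state on $U\cup A$. Each child then contributes at least $2^{t-\delta(U)-1}$ leaves. This proves the claim, and applying it at the root proves the lemma. □

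### 4.2. Random formulas are sparse

**Lemma 3.** *There is a constant $c\in(0,1)$ with the following property. Suppose that $\Delta\ge2$ and $t=\lfloor cn/(\Delta\log\Delta)\rfloor\ge1$. Then, for a suitable $M$, w.h.p. $\Phi(n,\Delta)$ is $(M,t)$-sparse. If also $\Delta=o(\sqrt n)$, then w.h.p. it has an $(M,t)$-sparse shortening.*

*Proof.* Put $M=\lfloor\epsilon n/\Delta\rfloor$, where $\epsilon<1/4$ is a constant chosen below. Since $t\ge1$, we have $\Delta=o(n)$ and $M\to\infty$. Fix a set $U$ of size $u$, with $1\le u\le3M$. In both cases we prove a bound

$$\Pr[e(U)\ge f]\le e^{Ku}z^f,\qquad z=\kappa u/n, \tag{5}$$

where $K$ is an absolute constant and $\kappa\le1$ is specified below.

**Case 1: the formula itself.** Take $\kappa=\Delta u/n$. The variable $e(U)$ is binomial with mean at most $\frac43u^3\Delta/n^2=\frac43uz$. Hence $\mathbb E\,z^{-e(U)}\le e^{4u/3}$, and Markov's inequality gives (5).

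**Case 2: a shortening.** Put $\nu=\Delta^2/n=o(1)$ and $\kappa=\Delta u/n+\nu^{1/4}$. Call two clauses adjacent if they share at least two variables. A connected set of $j$ clauses has at most $j+2$ variables. For $j\le4$, the expected number of such sets with $b$ variables is $O(\Delta^jn^{b-2j})$. This tends to zero if $j=4$, and also if $j\in\{2,3\}$ and $b\le j+1$. So w.h.p. every component consists of $j\le3$ clauses on exactly $j+2$ variables. We intersect all the events in this case, including that in (5), with this one event.

List the clauses of a component with $j\ge2$ so that each after the first is adjacent to an earlier one. Each clause then has a variable occurring in no earlier clause, and we shorten it so as to keep this variable. The resulting pairs of variables form a forest. Consequently a component with $a\ge1$ variables in $U$ contributes at most $a-1$ to $e(U)$.

Define *configurations* of two types. The first is a single possible clause inside $U$, and has weight $1$. The second is a connected set of $j\in\{2,3\}$ possible clauses on $j+2$ variables, of which $a\ge2$ lie in $U$, and has weight $a-1$. If $e(U)\ge f$ in the shortening, then $\Phi$ contains a family of configurations with no clauses in common and with total weight at least $f$. The members of such a family occur independently. A union bound over the families gives

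$$\Pr[e(U)\ge f]\le z^f\exp\Big(\sum_F p^{|F|}z^{-\operatorname{weight}(F)}\Big),$$

where $F$ ranges over the configurations. The first type contributes at most $4u/3$ to the sum. For given $j$ and $a\le5$, the second type contributes

$$O\big(p^ju^an^{j+2-a}z^{1-a}\big)=O\big(u\,\Delta^jn^{1-j}\kappa^{1-a}\big)=O(u\nu\kappa^{-4})=O(u).$$

This proves (5).

In either case, the probability that some set of size $u$ has $\delta(U)\le d$ is at most

$$(en/u)^ue^{Ku}z^{u-d}=(e^{K+1}\kappa)^uz^{-d}. \tag{6}$$

Choose $\epsilon=e^{-K-2}/4$. Since $\kappa\le3\epsilon+o(1)$, we have $e^{K+1}\kappa\le e^{-1}$.

For $d=0$, the bound (6) is at most $e^{-u}$, and it tends to zero for each fixed $u$. Its sum over $u\ge1$ therefore tends to zero.

For $d=t$ and $u>M$, we have $u>\epsilon n/\Delta$ and $z\ge\epsilon^2/\Delta$. If $c$ is small enough, then $t\log(\Delta/\epsilon^2)\le\epsilon n/(2\Delta)<u/2$. So (6) is at most $e^{-u/2}$, and its sum over $u>M$ also tends to zero. This establishes (4). □

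### 4.3. A look-ahead branching rule

The upper bound of [4] fixes $O(n/\Delta)$ variables, after which the clauses of length two are already unsatisfiable. We reach the same point with fewer decisions, by branching on variables for which both values start a long chain of implications.

Call a free variable $x$ an *$\ell$-fork* at $\rho$ if $\Phi|\rho$ contains the clauses of length two expressing

$$x\to a_1\to\cdots\to a_\ell\qquad\text{and}\qquad\bar x\to b_1\to\cdots\to b_\ell,$$

where $x$, the $a_i$ and the $b_i$ are distinct free variables. Every free variable is a $0$-fork.

**Lemma 4.** *There is a constant $\Delta_0$ such that, for $\Delta_0\le\Delta\le n$, w.h.p.*

$$T_0(\Phi(n,\Delta))\le2n^2\cdot2^{216\,n/(\Delta\log_2\Delta)}.$$

*Proof.* Put $W=\lceil8n/\Delta\rceil$, so that $W\le9n/\Delta\le n/10$. If $\rho$ is a fixed assignment to $w$ variables, then each clause of length two on the free variables belongs to $\Phi|\rho$ independently with probability $q=1-(1-p)^w$.

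Suppose first that $w=W$. The probability that these clauses are satisfiable is at most

$$2^n(1-p)^{W\binom{n-W}2}\le2^ne^{-2n}.$$

There are at most $3^n$ partial assignments and $6<e^2$. Hence w.h.p. these clauses are unsatisfiable for every such $\rho$. An unsatisfiable 2-SAT formula has a variable $x$ with implication paths from $x$ to $\bar x$ and from $\bar x$ to $x$ [3]. By branching on $x$ and then along these paths, we can complete any node with at least $W$ fixed variables using at most $2n$ leaves.

Next, for an integer $i\ge0$, say that $\rho$ has *scale* $i$ if $2^{-i-1}W<w\le2^{-i}W$. In that case $q\ge wp/2\ge2^{-i}/n$. Put

$$\ell_i=\left\lfloor\frac{\log_2\Delta}{4(i+2)}\right\rfloor .$$

We claim that w.h.p., for every $i$, every $\rho$ of scale $i$ has an $\ell_i$-fork.

Fix $\rho$, and assume that $\ell=\ell_i\ge1$. An attempt starts from an unused free variable $x$ and builds the two paths one step at a time. At each step it looks for an implication from the current literal to an unused free variable, and it stops if there is none. A variable becomes used when it is placed on a path.

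We can make at least $n/(10\ell)$ attempts while keeping at least $n/2$ free variables unused. No clause is examined twice. Each step thus succeeds with conditional probability at least $1-(1-q)^{n/2}\ge2^{-i-2}$, and each attempt with conditional probability at least $2^{-2\ell(i+2)}\ge\Delta^{-1/2}$. All the attempts fail with probability at most

$$\exp\big(-n/(10\ell\sqrt\Delta)\big)\le\exp\big(-n/(2\sqrt\Delta\log\Delta)\big).$$

The number of assignments to at most $W$ variables is at most $(2en/W)^W\le\exp(9n\log\Delta/\Delta)$. For large $\Delta_0$, the union bound is at most $\exp(-n/(4\sqrt\Delta\log\Delta))=o(1)$. This proves the claim.

We now build the tree. At the root we use a $0$-fork. At a node of scale $i$ with $w<W$, we branch on an $\ell_i$-fork and then along its two paths. This produces $2\ell_i\le n$ leaves with empty clauses, and two nodes with $w+\ell_i+1$ fixed variables, from which we continue. Along any path of the tree, the number of forks used is at most

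$$D=1+\sum_{0\le i\le\log_2W}\Big(1+\frac{2^{-i}W}{\ell_i+1}\Big)\le2+\log_2W+\frac{24W}{\log_2\Delta},$$

since $\sum_{i\ge0}(i+2)2^{-i}=6$. The tree has at most $3n\cdot2^D$ leaves, which gives the stated bound. □

Combining Lemmas 2, 3 and 4, we obtain our first theorem.

**Theorem 1.** *There are positive constants $c$, $C$ and $\Delta_0$ such that the following hold w.h.p. for $\Phi(n,\Delta)$.*

- *If $\Delta\ge2$, then $T_2\ge2^{\lfloor cn/(\Delta\log\Delta)\rfloor}$. If also $\Delta=o(\sqrt n)$, the same bound holds for $T_3$.*
- *If $\Delta_0\le\Delta\le n$, then $T_0\le2n^2\cdot2^{Cn/(\Delta\log\Delta)}$.*

*In particular, $\log T_k=\Theta(n/(\Delta\log\Delta))$ for $k=0,1,2$ when $\Delta_0\le\Delta\le n/\log^2n$, and for $k=3$ when $\Delta_0\le\Delta=o(\sqrt n)$.*

## 5. Infeasibility without branching

### 5.1. A uniform estimate

By a *form* we mean an expression $Q(v)=\sum q_{ab}\langle v_a,v_b\rangle$, where $a$ and $b$ range over $\emptyset$ and the $n$ variables. The expectation of a random form is taken coefficient by coefficient. The next lemma is a standard application of Grothendieck's inequality; compare [13].

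**Lemma 5.** *Let $Q_1,Q_2,\ldots$ be finitely many independent random forms, each with $\sum|q_{ab}|\le25$. Suppose that $\mu\ge n$ and $\sum_i\Pr[Q_i\ne0]\le\mu$. Then, with probability at least $1-e^{-n}$, every system of unit vectors satisfies*

$$\Big|\sum_i(Q_i-\mathbb EQ_i)(v)\Big|\le K\sqrt{\mu n},$$

*where $K$ is an absolute constant.*

*Proof.* Let $A$ be the coefficient matrix of $\sum_i(Q_i-\mathbb EQ_i)$. Grothendieck's inequality bounds the left-hand side by $2\max\xi^TA\zeta$, where $\xi,\zeta\in\{\pm1\}^{n+1}$. For fixed $\xi$ and $\zeta$, the quantity $\xi^TA\zeta$ is a sum of independent centred terms of absolute value at most $50$, with total variance at most $625\mu$. Since $\mu\ge n$, Bernstein's inequality shows that it exceeds $\frac K2\sqrt{\mu n}$ with probability at most $e^{-4n}$, provided that $K$ is large. A union bound over the $4^{n+1}$ choices completes the proof. □

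### 5.2. The relaxation $R_3$

Pairs of clauses sharing two variables are the basis of the refutation algorithms in [10, 11], and [10] combines them with Feige's parity principle [8]. We show that $R_3$ contains this reasoning, through its rows indexed by pairs.

Let $\Delta=C\sqrt n$, and divide the variables into halves $V_1$ and $V_2$. Call a pair $P\subseteq V_1$ *active* if exactly two clauses consist of literals on $P$ and on a variable of $V_2$, and if their third variables differ. These events are independent for different $P$. The expected number of active pairs is

$$\mu=(1+o(1))\frac{n^2}8\cdot8n^2p^2=\Big(\frac9{16}+o(1)\Big)C^2n .$$

Let $P$ be active, with clauses $E,E'$ and third variables $x,x'$. In any solution of $R_3$, equation (2) gives

$$\|v_P-s_Ev_x\|^2=2\gamma_E,\qquad\|v_P-s_{E'}v_{x'}\|^2=2\gamma_{E'}.$$

Hence $\|s_Ev_x-s_{E'}v_{x'}\|^2\le4\gamma_E+4\gamma_{E'}$, which is equivalent to

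$$Q_P(v):=s_Es_{E'}\langle v_x,v_{x'}\rangle+2\gamma_E+2\gamma_{E'}\ge1 .$$

Put $Q_P=0$ if $P$ is not active. The forms $Q_P$ are independent. Given that $P$ is active and given $x,x'$, the six signs in $E$ and $E'$ are independent and uniform, so $\mathbb EQ_P=0$.

W.h.p. at least $\mu/2$ pairs are active. By Lemma 5, feasibility of $R_3$ would then imply $\mu/2\le K\sqrt{\mu n}$, which is false for large $C$. Together with Theorem 1 and monotonicity, this proves the following.

**Theorem 2.** *If $\Delta=o(\sqrt n)$, then w.h.p. $R_3$ is feasible for $\Phi(n,\Delta)$. There is a constant $C$ such that, if $\Delta\ge C\sqrt n$, then w.h.p. $R_3$ is infeasible.*

### 5.3. The relaxation $R_2$

The relaxation $R_2$ has no rows indexed by pairs, and it becomes infeasible for a different reason. The clauses force most vectors to be almost orthogonal to $v_\emptyset$. Among such vectors, two that are close to each other can force a third to be close to them, and this effect spreads until it causes a contradiction.

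Write $b_x=\langle v_x,v_\emptyset\rangle$.

**Lemma 6.** *If $8\le\Delta\le n$, then w.h.p. every solution of $R_1$ for $\Phi(n,\Delta)$ satisfies $\sum_x|b_x|=O(n/\sqrt\Delta)$.*

*Proof.* For $\sigma\in\{\pm1\}^n$, consider the $\binom n3$ possible clauses all of whose literals have the form $\sigma_xx$. For each of them, let $Q_C=\gamma_C$ if $C$ is present and $Q_C=0$ otherwise. W.h.p. the conclusion of Lemma 5, with $\mu=\Delta n/8$, holds for all $2^n$ choices of $\sigma$.

Given a solution, choose $\sigma$ so that $\sigma_xb_x=-|b_x|$. Since $\|\sum_x\sigma_xv_x\|^2\ge0$, the sum of $\langle\sigma_xv_x,\sigma_yv_y\rangle$ over unordered pairs of variables is at least $-n/2$. Therefore

$$0\le\sum_CQ_C(v)\le-p\binom{n-1}2\sum_x|b_x|+\frac{pn^2}2+Kn\sqrt\Delta .$$

As $p\binom{n-1}2=3\Delta/8$ and $pn^2\le\Delta$, the result follows. □

**Lemma 7.** *In a solution of $R_2$, let $u_1,u_2,u_3$ be the vectors of the literals of a clause $C$, and suppose that $|b_x|\le\beta$ for all $x\in V(C)$. Then*

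$$\|u_1+u_3\|^2\le8\beta+4\|u_1-u_2\| .$$

*Proof.* Put $u_4=s_Cv_{V(C)}$ and $d=\|u_1-u_2\|\le2$. By (3), $\|u_3-u_4\|=d$, and so $\langle u_4,v_\emptyset\rangle\le\beta+d$. Equation (2) now gives

$$1+\langle u_1,u_2\rangle+\langle u_1,u_3\rangle+\langle u_2,u_3\rangle=\langle u_1+u_2+u_3+u_4,v_\emptyset\rangle\le4\beta+d .$$

Twice the left-hand side equals $\|u_1+u_3\|^2+\|u_2+u_3\|^2-d^2$. Thus $\|u_1+u_3\|^2\le8\beta+2d+d^2\le8\beta+4d$. □

Each use of Lemma 7 replaces a distance by roughly its square root, so we can afford only about $\log_2\log n$ successive uses. Let $r$ be the integer with

$$\frac{\log n}{180}<2^r\le\frac{\log n}{90}.$$

A *cascade* in $\Phi$ is a sequence $G_0,\ldots,G_r$ of disjoint sets of variables with the following properties.

1. $G_0=\{x,y\}$, and $\Phi$ contains $\bar x\vee y\vee z$ and $\bar x\vee y\vee\bar z$ for some variable $z$.
2. For $1\le i\le r$ and every $z\in G_i$, the formula contains $x\vee y\vee\bar z$ for some $x,y\in G_{i-1}$.
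3. The formula contains $x\vee y\vee z$ for some $x,y,z\in G_r$.

**Lemma 8.** *In every solution of $R_2$, every cascade has a variable $x\in G_0\cup\cdots\cup G_r$ with $|b_x|>n^{-1/8}$.*

*Proof.* Suppose not. Put $\beta=n^{-1/8}$ and $d_i=64\,n^{-2^{-i}/16}$. Then $d_{i+1}=8\sqrt{d_i}$, and

$$\beta\le d_0\le\cdots\le d_r\le64e^{-90/16}<1/4 .$$

We show by induction that the vectors of $G_i$ are at mutual distance at most $d_i$.

Averaging (2) over the two clauses in property 1 gives (1) for the clause $\bar x\vee y$. Hence $\|v_x-v_y\|^2=2(b_y-b_x)\le4\beta\le d_0^2$, which is the case $i=0$. If the assertion holds for $i$, then by Lemma 7 every vector of $G_{i+1}$ is within $\sqrt{12d_i}$ of a vector of $G_i$. Distances in $G_{i+1}$ are therefore at most $d_i+2\sqrt{12d_i}\le d_{i+1}$.

Finally, Lemma 7 applied to the clause in property 3 gives

$$4=\|v_x+v_z\|^2+\|v_x-v_z\|^2\le12d_r+d_r^2<4,$$

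a contradiction. □

The growth rule in property 2 is that of propagation in random hypergraphs, whose threshold is at order $n^2/\log n$ edges [6]. Here we need many disjoint cascades, each completed within $r$ rounds. We obtain them from starting pairs whose first few rounds are unusually productive.

**Lemma 9.** *Fix $j\ge2$, and let $\Delta=n\log^{(j)}n/\log n$. Then w.h.p. $\Phi(n,\Delta)$ contains at least $\frac12n^{0.64}$ cascades whose sets $G_0\cup\cdots\cup G_r$ are pairwise disjoint.*

*Proof.* Write $h_i=\log^{(i)}n$, so that $h_1=\log n$. Put $\theta=np$, $\eta=1/(30j)$ and $S=\lceil n^{0.35}\rceil$. Then $1/h_1\le\frac34h_j/h_1\le\theta\le1$. We prescribe the sizes $g_i=|G_i|$ by

$$g_0=2,\qquad g_i=\Big\lfloor\frac{\eta h_1}{h_{i+1}}\Big\rfloor\quad(1\le i\le j),\qquad g_i=\min\Big\{\Big\lceil\frac{\theta g_{i-1}^2}{64}\Big\rceil,S\Big\}\quad(j<i\le r).$$

The number $\lambda=\theta g_j/64$ is of order $h_j/h_{j+1}$, and so tends to infinity. Hence the sizes are nondecreasing from $i=j$ onwards, and $\theta g_i/64\ge\lambda^{2^{i-j}}$ for $i\ge j$ as long as $g_i<S$. Since $\lambda^{2^{r-j}}>n$, we have $g_r=S$.

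Divide the variables into halves $V_1$ and $V_2$. We find starting pairs using only clauses inside $V_1$. Split $V_1$ into three nearly equal parts. For each $x$ in the first part in turn, look for an unused $y$ in the second part and any $z$ in the third that satisfy property 1. Until $\lceil n^{0.9}\rceil$ pairs have been found, each $x$ succeeds with conditional probability at least $1-(1-p^2)^{(n/7)^2}\ge\theta^2/100$. Thus w.h.p. we obtain $\lceil n^{0.9}\rceil$ disjoint pairs.

We try to extend these pairs one after another, taking new variables from a *pool* that initially equals $V_2$. Round $i$ of an attempt examines the clauses $x\vee y\vee\bar z$ with $x,y\in G_{i-1}$ and $z$ in the pool. If at least $g_i$ variables $z$ occur in such clauses of $\Phi$, we move $g_i$ of them from the pool to $G_i$. Otherwise we abandon the attempt. After round $r$ we test property 3. We start no further attempts once $N=\lceil n^{0.64}\rceil$ of them have passed round $j$.

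At most $\lceil n^{0.9}\rceil jh_1+NrS=o(n)$ variables leave the pool, so it always contains at least $n/4$ variables. Every examined clause contains two variables of the set then being processed, and these occur in no clause examined at a later step. Each step therefore examines clauses that are independent of the past.

Consider a round $i\le j$. We have $g_{i-1}\ge\eta h_1/(2h_i)$ and $g_i\le h_1$. Split the pool into $g_i$ groups, each with at least $n/(8g_i)$ variables. Independently of the others, each group contains a suitable $z$ with probability at least

$$1-\exp\Big(-\frac{\theta g_{i-1}^2}{32g_i}\Big)\ge1-\exp\Big(-\frac{\eta^2}{128h_i^2}\Big)\ge h_i^{-3}.$$

So the round succeeds with probability at least $\exp(-3g_ih_{i+1})\ge n^{-3\eta}$. An attempt therefore passes round $j$ with conditional probability at least $n^{-0.1}$. Since $n^{0.8}/N\to\infty$, w.h.p. $N$ attempts do so.

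Now consider a round $i>j$. Since $pS^2\le1$, the number of suitable $z$ is binomial with mean at least $\theta g_{i-1}^2/32$. By Chernoff's bound, the round fails with probability at most $\exp(-\theta g_{i-1}^2/256)\le e^{-g_j}$. The final test fails with probability $(1-p)^{\binom S3}=o(1)$. As $re^{-g_j}=o(1)$, an attempt that has passed round $j$ is completed with conditional probability $1-o(1)$. Hence w.h.p. at least $N/2$ attempts are completed. □

At the density of Lemma 9, Lemma 8 shows that w.h.p. any solution of $R_2$ has

$$\sum_x|b_x|\ge\tfrac12n^{0.64-0.125}=\tfrac12n^{0.515}.$$

A solution of $R_2$ also solves $R_1$, so Lemma 6 bounds the same sum by $n^{1/2+o(1)}$. Hence there is no solution. In the other direction, Theorem 1 gives $T_2\ge2$ when $2\le\Delta\le cn/\log n$. Using monotonicity, we arrive at our last theorem.

**Theorem 3.** *There is a constant $c>0$ such that, if $\Delta\le cn/\log n$, then w.h.p. $R_2$ is feasible for $\Phi(n,\Delta)$. For every fixed $j\ge1$, if $\Delta\ge n\log^{(j)}n/\log n$, then w.h.p. $R_2$ is infeasible.*

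## 6. Comparison of the three relaxations

Table 1 collects the results. The entry for $R_1$ in the last column reflects the known fact that the identity matrix is feasible when all clauses have length three.

**Table 1.** Behaviour on $\Phi(n,\Delta)$, with high probability

| Relaxation | Range in which $\log T_k=\Theta(n/(\Delta\log\Delta))$ is proved | Number of clauses at which branching becomes unnecessary |
|---|---|---|
| None | $\Delta_0\le\Delta\le n/\log^2n$ | Never |
| $R_1$ | $\Delta_0\le\Delta\le n/\log^2n$ | Never |
| $R_2$ | $\Delta_0\le\Delta\le n/\log^2n$ | Between $cn^2/\log n$ and $n^2\log^{(j)}n/\log n$, for any fixed $j$ |
| $R_3$ | $\Delta_0\le\Delta=o(\sqrt n)$ | Of order $n^{3/2}$ |

We note three consequences.

- For $\Delta_0\le\Delta\le n$, Theorem 1 gives $T_0\le(nT_2)^{O(1)}$ w.h.p. No branching rule makes $R_2$ superpolynomially better than the best plain backtracking on these instances.
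- At $\Delta=C\sqrt n$, with $C$ large, w.h.p. $T_3=1$ while $T_2=\exp(\Theta(\sqrt n/\log n))$. Discarding the rows indexed by pairs reduces the dimension of the matrix by a factor of at most four, but it replaces one SDP by this many.
- In Lemma 1, the principal submatrix indexed by $\emptyset$ and the singletons is an average of rank-one $\pm1$ matrices. The lower bounds therefore remain valid if all valid inequalities for the cut polytope are imposed on this submatrix at every node.

These conclusions are consistent with the experiments in [1], which have $\Delta\approx4.3$ and $n\le100$. Only our lower bounds apply at that density. Moreover, the constants in the exponents may differ between the relaxations, and such differences matter in practice.

## 7. Future research directions

We have determined the order of $\log T_k$ in the ranges of Table 1, but not its leading constant. It would be interesting to know whether $(\Delta\log\Delta/n)\log T_k$ converges as $n$ and then $\Delta$ tend to infinity, and whether the limit depends on $k$.

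A second question is whether the iterated logarithm in Theorem 3 can be replaced by a constant. Our proof does not give this. Every round spent on starting a cascade costs a square root in Lemma 7, and we use a bounded number of such rounds. Removing the factor, or showing that some unbounded factor is necessary, would require a finer description of the feasible set of $R_2$.
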